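\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{The threshold for edge-private exact recovery\\ in censored block models on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

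\begin{document}
\maketitle

\begin{abstract}
In the censored block model, the $n$ vertices of a graph belong to two hidden communities. Each edge carries a label that says whether its endpoints are in the same community, and each label is wrong independently with probability $\xi$. The published guarantees for exact recovery in this model under edge differential privacy are for Erd\H{o}s--R\'enyi graphs and have no matching lower bound.

We determine the private threshold for every sequence of graphs, for fixed $\xi\in(0,1/2)$ and $\epsilon>0$. It is a percolation threshold at an explicit rate $R^*(\xi,\epsilon)$. Delete each edge independently with probability $e^{-R}$. If for some $R<R^*$ the graph stays connected with probability tending to one, then an $\epsilon$-differentially private algorithm recovers the communities exactly. If this fails for some $R>R^*$, then no $(\epsilon,n^{-C})$-private algorithm does, where $C$ is a large constant. The algorithm protects both the existence and the label of every edge and has no prior knowledge of the graph, while the lower bound holds even for a public graph. When the minimum cut is $\Omega(\log n)$, we reach the threshold in polynomial time with $(\epsilon,n^{-c})$-privacy for any constant $c$. The rate $R^*$ equals its non-private value if and only if $\epsilon\ge\log\frac{1-\xi}{\xi}$.
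\end{abstract}

\section{Introduction}

Many clustering tasks start from noisy comparisons between pairs of objects. Two users mark each other as friends or foes, or an annotator judges whether two records match. The censored block model \cite{ABBS} is the basic probabilistic model of such data. Every vertex has a hidden sign, and every edge of a graph reports the product of the signs of its endpoints, reversed with probability $\xi$.

\emph{Exact recovery} asks for all the signs, up to a global flip, with probability tending to one. On the Erd\H{o}s--R\'enyi graph $\mathcal G(n,a\log n/n)$ the threshold is $a(\sqrt{1-\xi}-\sqrt\xi)^2=1$, and a semidefinite program (SDP) attains it \cite{HWX}. Real comparison graphs have locality, hubs and bottlenecks. On such graphs the hardest part to classify can be a large region behind a small cut, and vertex degrees no longer determine the answer.

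The comparisons are often sensitive. Edge differential privacy (DP) \cite{DR} requires that the output reveal little about whether any one comparison took place, or about its outcome. Nguyen and Vullikanti \cite{NV} gave sufficient conditions for private exact recovery in three block models, including the censored one. Each model needed its own concentration conditions and its own SDP certificate. \emph{This leaves open what privacy actually costs, and whether that cost can be described without a new analysis for every kind of graph.}

\subsection{Our contributions}

We answer both questions for the censored model, for fixed $\xi$ and $\epsilon$, when $\delta$ is zero or a sufficiently small inverse polynomial. Noise and privacy together have the same effect as deleting each edge with probability $e^{-R^*(\xi,\epsilon)}$, where $R^*$ is defined in \eqref{eq:rate}. The graph enters only through whether it stays connected.

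\begin{itemize}
\item \emph{Upper bound} (Theorem~\ref{thm:pure}). For each $R<R^*$, a single $\epsilon$-edge-DP algorithm achieves exact recovery on all graph sequences that stay connected under deletion with probability $e^{-R}$. This algorithm is not efficient.
\item \emph{Lower bound} (Theorem~\ref{thm:lower}). If the graphs do not stay connected at some $R>R^*$, then exact recovery is impossible with $\delta\le n^{-C}$. This holds even if only the labels are protected, so hiding the graph as well does not move the threshold.
\item \emph{Polynomial time} (Theorem~\ref{thm:poly}). If the minimum cut is $\Omega(\log n)$, the upper bound holds in worst-case polynomial time with $\delta=n^{-c}$, for any constant $c$.
\end{itemize}

For $\epsilon\ge\log\frac{1-\xi}\xi$ we have $e^{-R^*}=2\sqrt{\xi(1-\xi)}$, and the lower bound applies to non-private algorithms too. Thus a finite budget, the same for all graphs, already gives the non-private threshold. Below this budget $R^*$ is strictly smaller, and $R^*\sim(1-2\xi)\epsilon$ as $\epsilon\to0$. Table~\ref{tab} summarizes the results.

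The Stability mechanism used in \cite{NV} releases one candidate or nothing. It needs the input to be about $\log(1/\delta)/\epsilon$ changes away from every other answer, which rules out very small $\delta$. Our mechanism may release any candidate, with a probability that decays exponentially in a score. Normalizing these probabilities in the usual way would double the privacy cost, so we do not normalize. The main difficulty is to prove that they sum to at most one on \emph{every} input, whatever its graph. We design the score so that this follows from a packing bound with a sharp exponent (Proposition~\ref{prop:pack}).

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Result & Graph & Privacy & Recovery condition & Time\\ \hline
\cite{HWX} & $\mathcal G(n,a\log n/n)$ & none & $a(1-2\sqrt{\xi(1-\xi)})>1$ & poly\\ \hline
Theorem~\ref{thm:pure} & any & $\epsilon$, edges & survives some rate $R<R^*$ & exp\\
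Theorem~\ref{thm:poly} & minimum cut $\Omega(\log n)$ & $(\epsilon,n^{-c})$, edges & survives some rate $R<R^*$ & poly\\
Theorem~\ref{thm:lower} & any & $(\epsilon,n^{-C})$, labels & must survive all $R>R^*$ & any\\
Corollary~\ref{cor:er} & $\mathcal G(n,a\log n/n)$ & $(\epsilon,n^{-c})$, edges & $a(1-e^{-R^*})>1$ & poly\\ \hline
\end{tabular}
\caption{Exact recovery in the censored model. Survival is defined in Definition~\ref{def:survive}. The constant $c$ is arbitrary, and $C$ is sufficiently large.}
\label{tab}
\end{table}

\subsection{Related work}

The closest work is \cite{NV}, whose privacy model we use. It states that recovery on $\mathcal G(n,a\log n/n)$ is possible above the non-private threshold with $\delta=n^{-c}$ whenever $c<\epsilon a$. That range excludes pure DP and large $c$. The proof also drops a term of order $\log n$ from the Chernoff exponent of the vertex margins, so we neither use the statement nor compare constants with it. For the same model, \cite{SXGP} analyzes randomized response with $\epsilon=\Omega(\log n)$ and gives a necessary condition that does not match. For the symmetric stochastic block model, edge-private exact recovery is studied in \cite{SNVT,CCD,CEK}, and \cite{CSS} obtains weak and almost exact recovery with pure DP in polynomial time.

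Without privacy, \cite{ABBS,CSG} bound the recovery threshold on general graphs, and \cite{CKST,GJ} find sharp thresholds for graphs with locality. Efficient algorithms for noisy parities on arbitrary graphs of polylogarithmic average degree appear in \cite{GHKM}. Percolation is used to bound mutual information in \cite{AB,PW}. Our efficient mechanism calls a non-private list decoder. We know of no published decoder with the guarantee it needs, so Appendix~\ref{app:poly} constructs one.

Several ideas come from earlier work. Scoring outputs by a distance goes back to \cite{DL,AD}, and packing lower bounds to \cite{HT}. Our use of subsets of the data follows \cite{LRSS,SS}. Counting cuts through tree packings is due to Karger \cite{Kar}. Lemma~\ref{lem:petals} uses the spread families of \cite{ALWZ} and a truncated second moment as in \cite{MNSZ}. The decoder draws on stable instances \cite{BL2}, data fission \cite{LDWR}, small-set expansion \cite{ABS} and unbreakable decompositions \cite{CCH}.

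\section{Preliminaries}

\textbf{Censored block model.} Let $G=G_n$ be any simple graph on $[n]$, and fix $\xi\in(0,1/2)$. An \emph{assignment} is a vector $\sigma\in\{\pm1\}^n$, identified with $-\sigma$. For a pair $e=uv$ we write $\sigma_e=\sigma_u\sigma_v$. Given the ground truth $\sigma^*$, the input $A\in\{0,\pm1\}^{\binom n2}$ has $A_e=0$ on non-edges. On the edges, independently, $A_e=\sigma^*_e$ with probability $1-\xi$ and $A_e=-\sigma^*_e$ otherwise.

The graph of an arbitrary input $A$ consists of its nonzero entries. We write $\lambda(G)$ and $\lambda(A)$ for the minimum cut sizes. Two assignments define the cut
\[D(\sigma,\tau)=\{e:A_e\ne0,\ \sigma_e\neq\tau_e\}.\]
The empty set counts as a cut in sums over cuts.

\textbf{Exact recovery.} An algorithm achieves exact recovery on $(G_n)$ if it outputs $\sigma^*$ with probability $1-o(1)$, uniformly in $\sigma^*$.

\textbf{Privacy model.} Inputs $A\sim A'$ are neighbors if they differ in one entry. An algorithm $\M$ is \emph{$(\epsilon,\delta)$-edge-DP} if $\Pr[\M(A)\in S]\le e^\epsilon\Pr[\M(A')\in S]+\delta$ for all neighbors and all sets $S$. It is \emph{label-DP on $G$} if this holds for neighbors that both have graph $G$, which is a weaker requirement.

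\textbf{Percolation.} The following property is stronger when $R$ is smaller.
\begin{definition}\label{def:survive}
The sequence $(G_n)$ \emph{survives rate $R>0$} if, after each edge is deleted independently with probability $e^{-R}$, the graph is connected with probability $1-o(1)$.
\end{definition}

\textbf{The private rate.} Let $I(x)=x\log\frac x\xi+(1-x)\log\frac{1-x}{1-\xi}$ and $\epsilon_c=\log\frac{1-\xi}\xi$. For $\epsilon<\epsilon_c$ define $\rho^*\in(\xi,1/2)$ and $R^*=R^*(\xi,\epsilon)$ by
\begin{equation}\label{eq:rate}
R^*=I(\rho^*)=\epsilon(1-\rho^*)-\log(1-\xi+\xi e^\epsilon).
\end{equation}
For $\epsilon\ge\epsilon_c$ let $\rho^*=1/2$ and $R^*=I(1/2)=-\log(2\sqrt{\xi(1-\xi)})$.

To see that \eqref{eq:rate} has a unique solution, put $\rho_\epsilon=\xi e^\epsilon/(1-\xi+\xi e^\epsilon)\in(\xi,1/2)$. Then $I'(\rho_\epsilon)=\epsilon$, and the equation reads
\begin{equation}\label{eq:rate2}
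I(\rho^*)=I(\rho_\epsilon)+\epsilon(1-\rho_\epsilon-\rho^*).
\end{equation}
The left side increases in $\rho^*$ and the right side decreases. The left side is smaller at $\rho_\epsilon$, and it is larger at $1/2$ by strict convexity. Hence $\rho_\epsilon<\rho^*<1/2$, so $I'(\rho^*)>\epsilon$, and $R^*$ is continuous in $\epsilon$ on $(0,\infty)$.

\textbf{Problem statement.} For fixed $\xi$ and $\epsilon$, determine the sequences $(G_n)$ on which an edge-DP algorithm can achieve exact recovery, and find an efficient algorithm for them.

\section{Exact Recovery under Differential Privacy}\label{sec:upper}

This section defines the mechanism and analyzes it in three steps. Complete proofs are in Appendix~\ref{app:mech}.

\textbf{Parameters.} Fix $0<R<R^*(\xi,\epsilon)$. Choose $\beta<\min(\epsilon,\epsilon_c)$ with $R'=R^*(\xi,\beta)>R$. Let $\rho$ be the value of $\rho^*$ at $\beta$, and put $s=I'(\rho)>\beta$ and $\gamma=1-2\rho>0$. For $z\sim\mathrm{Bernoulli}(\xi)$, equation \eqref{eq:rate} says that
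\begin{equation}\label{eq:mgf}
\E\, e^{s(z-\rho)}=\E\, e^{\beta(z-1+\rho)}=e^{-R'}.
\end{equation}
Fix $\beta<\epsilon_1<\epsilon_2<\epsilon$. Then choose a large integer $j$, put $\zeta=1/j$, and choose a much larger integer $m$. All these constants depend only on $\xi,\epsilon,R$.

Two more ingredients are needed only for efficiency. One is a cutoff $T\in[m+\log n,\infty]$. The other is a function $\ell(\sigma)=\ell(\sigma;A)\ge0$ that changes by at most $1$ between neighbors. For Theorem~\ref{thm:pure} we take $T=\infty$ and $\ell=0$.

\textbf{The score.} For a set $F$ of edges of $A$, let $\err_\sigma(F)$ count the $e\in F$ with $A_e\ne\sigma_e$, and put
\[\phi_\sigma(F)=\err_\sigma(F)-\rho|F|,\qquad \psi_\sigma(F)=\err_\sigma(F)-(1-\rho)|F|.\]
With $\sigma$ fixed, write $D_\tau=D(\sigma,\tau)$ and $\B_W=\{\tau:|D_\tau|\le W\}$. Let $Z_W(\sigma)$ be the larger of
\begin{align*}
Z'_W&=\max_{\tau'\in\B_W}\sum_{\tau\in\B_W}\exp\big(s\,\phi_\sigma(D_\tau\cap D_{\tau'})+\beta\,\psi_\sigma(D_\tau\setminus D_{\tau'})\big),\\
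Z''_W&=\sum_{\tau_1,\dots,\tau_j\in\B_W}\exp\big(\beta\,\psi_\sigma(D_{\tau_1}\cup\dots\cup D_{\tau_j})\big).
\end{align*}
Let $\dfc(A)$ be the least number of edges, parallel edges allowed, whose addition gives the graph of $A$ a family of $m$ edge-disjoint spanning trees.

\begin{definition}
The score of $\sigma$ is $k(\sigma)=\max\{\dfc(A),\ell(\sigma),k_1(\sigma),k_2(\sigma)\}$, where
\[k_1(\sigma)=\max_\tau\min\{\phi_\sigma(D_\tau),\,2T-\ell(\tau)\},\qquad
k_2(\sigma)=\max_{W=0,1,2,\dots}\Big(\min\Big\{\frac{\log Z_W(\sigma)}s,\,2T\Big\}-\zeta W\Big).\]
The input is \emph{concentrated around $\sigma$} if $k(\sigma)=0$.
\end{definition}

Let $\Psi(t)=\Pr[\mathrm{Lap}(1/\epsilon_2)\ge t]$.

\begin{algorithm}[ht]
\caption{$\M(A)$: Stability mechanism with many candidates}
\begin{algorithmic}[1]
\STATE $\bar\lambda\leftarrow\min(\lambda(A),\log n)$
\STATE For each $\sigma$ with $k(\sigma)<T$, set $q(\sigma)\leftarrow\Psi(k(\sigma)-\zeta\bar\lambda)$
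\STATE Output each such $\sigma$ with probability $q(\sigma)$, and $\perp$ with the remaining probability
\end{algorithmic}
\end{algorithm}

\textbf{Step 1. Concentration is typical.} By \eqref{eq:mgf}, each term of $Z'_W$ and $Z''_W$ at the ground truth has mean $e^{-R'w}$, where $w$ is the number of edges involved. Survival controls sums of such terms.

\begin{proposition}\label{prop:typ}
If $(G_n)$ survives rate $R$ and $\ell(\sigma^*)=0$ with probability $1-o(1)$, then $k(\sigma^*)=0$ with probability $1-o(1)$.
\end{proposition}

\textbf{Step 2. The score changes slowly.} The contribution of an absent edge to $\phi$ or $\psi$ lies between those of a correct and a wrong label. This is why hiding the graph costs nothing.

\begin{proposition}\label{prop:lip}
For all $\sigma$ and all $A\sim A'$, we have $|k(\sigma;A)-k(\sigma;A')|\le1+\zeta$.
\end{proposition}

\textbf{Step 3. Few assignments have a small score.}

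\begin{proposition}\label{prop:pack}
For every input $A$ and every $0\le r<T$, at most $e^{\epsilon_1r}$ assignments have $k(\sigma)\le r$. If two do, then $r\ge\gamma(\lambda(A)+m)/6$.
\end{proposition}

\textbf{Proof sketch.} At a small loss, we pass to $e^h$ of these assignments that differ from a common edge pattern on almost disjoint sets. Let $J$ be the average value of $\phi_\sigma$ on the set belonging to $\sigma$. Up to small errors, the bound on $Z'$ gives $h+(s-\beta)J\le sr$, and the bound on $Z''$ gives $h\le\beta J$. Eliminating $J$ leaves $h\le\beta r$.

\textbf{Exact recovery.} Since $\epsilon_2>\epsilon_1$, Step 3 makes the total probability of all candidates but the best one negligible. With Step 2 this gives privacy.

\begin{lemma}\label{lem:priv}
The mechanism $\M$ is well defined on every input. It is $(\epsilon,\delta)$-edge-DP with $\delta=O(n^{\epsilon_2\zeta}e^{-(\epsilon_2-\epsilon_1)T})$, and with $\delta=0$ if $T=\infty$.
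\end{lemma}

\begin{theorem}\label{thm:pure}
Fix $\xi\in(0,1/2)$, $\epsilon>0$ and $0<R<R^*(\xi,\epsilon)$. There is an $(\epsilon,0)$-edge-DP algorithm, depending only on $\xi,\epsilon,R$, that achieves exact recovery on every sequence $(G_n)$ that survives rate $R$.
\end{theorem}
\begin{proof}
Take $T=\infty$ and $\ell=0$. A minimum cut is entirely deleted with probability $e^{-R\lambda(G_n)}$, so survival forces $\bar\lambda\to\infty$. By Proposition~\ref{prop:typ}, with probability $1-o(1)$ we have $q(\sigma^*)=\Psi(-\zeta\bar\lambda)=1-o(1)$.
\end{proof}

\section{Lower bound for arbitrary graphs}

The first step finds many sets of edges that compete with one another. It needs no symmetry of the graph. Let $N$ denote the random set of wrongly labeled edges. Complete proofs are in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:petals}
Let $\xi<\rho_0<1$ and $I(\rho_0)<R$. Suppose that $\lambda(G_n)\to\infty$, and that deletion with probability $e^{-R}$ disconnects $G_n$ with probability bounded away from $0$. Then there is a family $\cP$ of $n^{O(1)}$ edge sets, all of one size $w$ with $w\to\infty$ and $w=O(\log n)$, such that:
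\begin{itemize}
\item the symmetric difference of any two members is a cut;
\item with probability $1-o(1)$, some $P\in\cP$ has $|N\cap P|\ge\rho_0w$.
\end{itemize}
The implied constants depend only on $\xi,\rho_0,R$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $\xi\in(0,1/2)$, $\epsilon>0$ and $R>R^*(\xi,\epsilon)$. There is a constant $C=C(\xi,\epsilon,R)$ such that, if $(G_n)$ does not survive rate $R$, then no algorithm that is $(\epsilon,n^{-C})$-label-DP on $G_n$ achieves exact recovery. If $\epsilon\ge\epsilon_c$, then no algorithm at all does.
\end{theorem}

\textbf{Proof sketch.} Take $\rho_0>\rho^*$. A successful algorithm must tolerate a member of $\cP$ with a fraction $\rho_0$ of wrong labels. By privacy, its success probability drops by a factor of at most $e^{\epsilon(1-\rho_\epsilon-\rho_0)w}$ when this fraction is raised to $1-\rho_\epsilon$. The resulting inputs have many competing explanations, one for each member of $\cP$. By \eqref{eq:rate2}, the probabilities owed to them would sum to more than one.

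\section{Polynomial-time algorithm}

With $T=O(\log n)$, the score involves only cuts of logarithmic size. The remaining task is to find the candidates. We use a non-private list decoder with a very small failure probability.

\begin{lemma}\label{lem:list}
Fix $\xi$ and $0<R<I(1/2)$. There is $\eta>0$ such that, for all $\kappa,C>0$, some randomized polynomial-time algorithm $\cL$ outputs a list of assignments with the following guarantee. Suppose that $(G_n)$ survives rate $R$ and $\lambda(G_n)\ge\kappa\log n$. Set each entry of $A$ to $0$ independently, with a common probability at most $\eta$. Then, for large $n$, the list computed from the result contains $\sigma^*$ with probability at least $1-n^{-C}$.
\end{lemma}

Let $T$ be an integer and $M=\lceil2T/\eta\rceil$. Put each vertex pair into one of $M$ buckets, uniformly and independently, and fix the coins of $\cL$. For $J\subseteq[M]$ let $A_J$ keep only the entries in the buckets of $J$. Define
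\begin{equation}\label{eq:ell}
\ell(\sigma)=\min\big\{M-|J|:\ \sigma\in\cL(A_{J'})\text{ for all }J'\subseteq J\text{ with }|J'|\ge M-2T\big\}.
\end{equation}
There are only $2^M=n^{O(1)}$ sets of buckets, so $\ell$ can be computed exactly.

\begin{theorem}\label{thm:poly}
Fix $\xi\in(0,1/2)$, $\epsilon,\kappa,c>0$ and $0<R<R^*(\xi,\epsilon)$. For a suitable $T=O(\log n)$, the mechanism $\M$ with \eqref{eq:ell} is $(\epsilon,n^{-c})$-edge-DP and runs in polynomial time on every input. It achieves exact recovery on every sequence $(G_n)$ that survives rate $R$ and has $\lambda(G_n)\ge\kappa\log n$.
\end{theorem}

Complete proofs are in Appendix~\ref{app:poly}. The degree of the polynomial depends on the fixed parameters.

\begin{corollary}\label{cor:er}
Let $G\sim\mathcal G(n,a\log n/n)$. If $a(1-e^{-R^*})>1$, exact recovery is possible with $(\epsilon,0)$-edge-DP, and in polynomial time with $(\epsilon,n^{-c})$-edge-DP for any constant $c$. If $a(1-e^{-R^*})<1$, it is impossible with $(\epsilon,n^{-C})$-edge-DP for a large constant $C$.
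\end{corollary}
\begin{proof}
After deletion the graph is $\mathcal G(n,a'\log n/n)$ with $a'=a(1-e^{-R})$. It is disconnected with probability $n^{-\Omega(1)}$ if $a'>1$, and $1-o(1)$ if $a'<1$. By Markov's inequality, the same holds conditionally on $G$, for all $G$ outside a set of probability $o(1)$. The conditional probability is at least $e^{-R\lambda(G)}$, so in the first case these graphs have $\lambda(G)=\Omega(\log n)$. Apply the three theorems, with $R$ close to $R^*$, to every sequence of such graphs.
\end{proof}

For example, at $\xi=0.1$ the critical value of $a$ is about $3.06$ for $\epsilon=1$. It equals the non-private value $2.5$ for all $\epsilon\ge\log9$.

\section{Conclusion}

For pure DP, and for sufficiently small inverse polynomial $\delta$, the cost of edge privacy in the censored block model is described by one rate that does not depend on the graph. We have not obtained a polynomial-time algorithm with $\delta=0$, or one for graphs whose minimum cut is $o(\log n)$. Our polynomial running time also has a very large degree. The threshold for larger $\delta$, and its analogue for more than two communities, are further questions.

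\begin{thebibliography}{99}\small
\bibitem{ABBS} E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749, 2014.
\bibitem{AB} E. Abbe, E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{Alon} N. Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 2021.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.
\bibitem{ABS} S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. \emph{FOCS}, 2010.
\bibitem{AD} H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.
\bibitem{BL} Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
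\bibitem{BL2} Y. Bilu, N. Linial. Are stable instances easy? \emph{Combin. Probab. Comput.}, 2012.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CCD} H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822, 2023.
\bibitem{CSS} H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
\bibitem{CKST} Y. Chen, G. Kamath, C. Suh, D. Tse. Community recovery in graphs with locality. \emph{ICML}, 2016.
\bibitem{CSG} Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369, 2016.
\bibitem{CCH} R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. \emph{SIAM J. Comput.}, 2016.
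\bibitem{CEK} V. Cohen-Addad, A. Epasto, H. Kaplan, H. Koml\'os, S. Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.
\bibitem{DL} C. Dwork, J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{DR} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{GJ} J. Gaudio, A. Jin. Exact recovery in the geometric hidden community model. arXiv:2601.17591, 2026.
\bibitem{GHKM} V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897, 2023.
\bibitem{HWX} B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{HW} D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
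\bibitem{Kar} D. Karger. Minimum cuts in near-linear time. \emph{J. ACM}, 2000.
\bibitem{LDWR} J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{LRSS} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
\bibitem{NV} D. Nguyen, A. Vullikanti. Differentially private exact recovery for stochastic block models. \emph{ICML}, 2024.
\bibitem{PW} Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
\bibitem{SNVT} M. Seif, D. Nguyen, A. Vullikanti, R. Tandon. Differentially private community detection for stochastic block models. \emph{ICML}, 2022.
\bibitem{SXGP} M. Seif, L. Xie, A. Goldsmith, H. V. Poor. Private online community detection for censored block models. arXiv:2405.05724, 2024.
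\bibitem{SS} G. Steinke, T. Steinke. Privately estimating black-box statistics. Preprint, 2025.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{VY} V. Vazirani, M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. \emph{ICALP}, 1992.
\end{thebibliography}

\appendix

\section{Cuts and Percolation}

By the theorem of Nash-Williams and Tutte, a multigraph with minimum cut $\lambda$ has $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees. The \emph{trace} of a cut $D$ on an edge set $F$ is $D\cap F$. We use the bound $\sum_{i\le x}\binom yi\le(ey/x)^x$ for $0<x\le y$.

\begin{lemma}\label{lem:trace}
In a multigraph with $t$ edge-disjoint spanning trees, the cuts of size at most $W$ have at most $2\sum_{i\le2W/t}\binom{4|F|}i$ traces on any edge set $F$. In particular, if $\lambda\to\infty$, this number is $e^{o(W)}$, uniformly over $W\ge\lambda$ and $|F|\le W$.
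\end{lemma}
\begin{proof}
Choose one cut for each trace. Each chosen cut meets at least half of the trees in at most $2W/t$ edges. So one tree has this property for at least half of the chosen cuts. Its smallest subtree containing the endpoints of $F$ splits into at most $4|F|$ paths whose interiors contain no such endpoint and no branch point. The trace is determined by which of these paths the cut meets an odd number of times.
\end{proof}

\begin{lemma}\label{lem:tuples}
In a multigraph with $f+1$ vertices and $t\ge1$ edge-disjoint spanning trees, for all $\eta>0$,
\[\sum_{\text{cuts }D_1,\dots,D_j}e^{-\eta|D_1\cup\dots\cup D_j|}\le(1+t2^je^{-\eta t})^f.\]
\end{lemma}
\begin{proof}
If the union $U$ is nonempty, it meets some tree in $i$ edges with $1\le i\le|U|/t$. The tuple is determined by this tree, these $i$ edges, and the cuts containing each of them. So the sum is at most $1+t\sum_{i\ge1}\binom fi2^{ji}e^{-\eta ti}$.
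\end{proof}

\begin{lemma}\label{lem:perc}
Suppose that $(G_n)$ survives rate $R$. For every $R'>R$ and every fixed $j$, we have $\sum_{D_1,\dots,D_j}e^{-R'|D_1\cup\dots\cup D_j|}\to1$. In particular, $\sum_{D\ne\emptyset}e^{-R'|D|}\to0$.
\end{lemma}
\begin{proof}
Let $g$ be a function of the set of kept edges that drops by an amount in $[0,1]$ whenever an edge is added. Let $\E_\pi$ keep each edge with probability $\pi$. For $\pi<\pi'$ and $\theta=\log(\pi'/\pi)$, we claim that
\begin{equation}\label{eq:compare}
\E_\pi e^{-\theta g}\le e^{-\theta\E_{\pi'}g},\qquad \E_{\pi'}e^{\theta g}\le e^{\theta\E_\pi g}.
\end{equation}
For one edge with drop $x$, these follow from $\pi(e^{\theta x}-1)\le\pi'\theta x$ and $\pi'(1-e^{-\theta x})\ge\pi\theta x$. Averaging over an edge preserves the assumption on $g$, so the claim follows by induction on the number of edges.

Let $f$ be the number of components minus one, and take $R<R_1<R_2<R'$. At rate $R$ we have $\Pr[f=0]\to1$. The first inequality gives $\E f\to0$ at rate $R_1$. The second gives $\E e^{\theta f}\to1$ at rate $R_2$, for some fixed $\theta>0$.

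Now contract the edges kept at rate $R_2$. The sum in the statement is the expectation of the sum in Lemma~\ref{lem:tuples} for the contracted graph, with $\eta=R'-R_2$. We may take $t=\lfloor\lambda(G_n)/2\rfloor\to\infty$. So for large $n$ the sum lies between $1$ and $\E e^{\theta f}$.
\end{proof}

\section{Stability Mechanism}\label{app:mech}

\begin{proof}[Proof of Proposition~\ref{prop:typ}]
Since $\lambda=\lambda(G_n)\to\infty$, we have $\dfc(A)=0$ for large $n$. By \eqref{eq:mgf}, $\Pr[\phi_{\sigma^*}(D)>0]\le e^{-R'|D|}$. Lemma~\ref{lem:perc} and a union bound give $k_1(\sigma^*)\le0$ with probability $1-o(1)$.

For $W<\lambda$ we have $\B_W=\{\sigma^*\}$ and $Z_W=1$. For $W\ge\lambda$, bound $Z'_W$ by summing over all cuts $D$ of size at most $W$ and all possible traces $D\cap D_{\tau'}$. By \eqref{eq:mgf} and Lemmas~\ref{lem:trace} and~\ref{lem:perc}, we get $\E Z'_W\le e^{o(W)}$ and $\E Z''_W\le2$. So the probability that $Z_W>e^{s\zeta W}$ for some $W$ is at most $\sum_{W\ge\lambda}e^{-s\zeta W+o(W)}=o(1)$.
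\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Fix the assignments that appear in a term. The changed pair contributes one of $0,-\rho,1-\rho$ to $\phi$, and one of $0,\rho-1,\rho$ to $\psi$. So each changes by at most $1$. Hence $k_1$ changes by at most $1$, as do $\dfc$ and $\ell$.

Each exponent in $Z'$ and $Z''$ changes by at most $s$, because the pair enters only one part of it and $\beta<s$. Also, $\B_W$ for $A$ is contained in $\B_{W+1}$ for $A'$. Therefore $Z_{W+1}(\sigma;A')\ge e^{-s}Z_W(\sigma;A)$, and $k_2(\sigma;A')\ge k_2(\sigma;A)-1-\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Let $\F=\{\sigma:k(\sigma)\le r\}$, and assume $|\F|\ge2$. Put $W=\lfloor2r/\gamma\rfloor$. Implied constants in this proof depend only on $\xi$ and $\beta$.

\textbf{Diameter.} Let $\sigma,\tau\in\F$ be distinct and $D=D(\sigma,\tau)$. Since $2T-\ell(\tau)>r$, the bound on $k_1$ gives $\phi_\sigma(D)\le r$. Likewise $\phi_\tau(D)\le r$. Every edge of $D$ is wrong for exactly one of the two, so $\gamma|D|=\phi_\sigma(D)+\phi_\tau(D)\le2r$. Thus $|D|\le W$.

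It follows that $\lambda(A)\le W$ and $m\le|D|+\dfc(A)\le2W$. This proves the second claim. It also gives $W\ge1$, and so $r\le W$. We take $\zeta\le\gamma/2$, so that $r+\zeta W<2T$. The bound on $k_2$ then gives
\begin{equation}\label{eq:Zbound}
\log Z_W(\sigma)\le s(r+\zeta W)\qquad\text{for all }\sigma\in\F.
\end{equation}

\textbf{Few patterns.} Add $\dfc(A)\le W$ edges to obtain $m$ disjoint spanning trees. In the larger graph, the members of $\F$ differ from a fixed member by cuts of size at most $2W$. By Lemma~\ref{lem:trace}, on any set of at most $W/\zeta^2$ edges they show at most
\[2(em/\zeta^2)^{4W/m}\le e^{\zeta^4W}\]
patterns $(\sigma_e)$. The inequality holds when $m$ is large in terms of $\zeta$, because $W\ge m/2$.

\textbf{An almost disjoint subfamily.} For nonempty $\F'\subseteq\F$, draw $\sigma$ uniformly from $\F'$. For each edge $e$ of $A$, let $\mu_e$ be a most likely value of $\sigma_e$, and let $p_e=\Pr[\sigma_e\ne\mu_e]\le1/2$. The quantity $V(\F')=\sum_ep_e(1-p_e)$ is half the mean of $|D(\sigma,\tau)|$ for two independent samples. So $V(\F')\le W/2$ and $\sum_ep_e\le W$.

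Choose $\F'$ to maximize $\log|\F'|-\zeta^2V(\F')$, and put $h=\log|\F'|$. Then $\log|\F|\le h+\zeta^2W$. Call $e$ \emph{heavy} if $p_e\ge\zeta^2$. There are at most $W/\zeta^2$ heavy edges. Partition $\F'$ by the pattern on them, and consider the class of a uniform member. The logarithm of its size has mean at least $h-\zeta^4W$. Conditioning removes the variance on heavy edges and does not increase it on average elsewhere, so the value of $V$ on the class has mean at most $V(\F')-\frac12\sum_{\rm heavy}p_e$. Maximality now gives $\sum_{\rm heavy}p_e\le2\zeta^2W$. Hence
\begin{equation}\label{eq:p2}
\sum_ep_e^2\le3\zeta^2W.
\end{equation}
Put $u_e=\one[A_e\ne\mu_e]$ and $J=\sum_ep_e(1-\rho-u_e)$.

\textbf{First inequality.} Draw $\sigma,\tau,\tau'$ independently from $\F'$, and consider the contribution of an edge $e$ to the exponent in $Z'_W(\sigma)$. It is $s(1-\rho-u_e)$ if only $\sigma$ differs from $\mu$ at $e$. It is $-\beta(1-\rho-u_e)$ if only $\tau$ does. It is zero if only $\tau'$ does, or if none does. Each of the three single events has probability $p_e+O(p_e^2)$, and two or more differ with probability $O(p_e^2)$. By \eqref{eq:p2}, the mean exponent is $(s-\beta)J+O(\zeta^2W)$. Restrict the sum to $\tau\in\F'$ and apply Jensen's inequality and \eqref{eq:Zbound}:
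\begin{equation}\label{eq:first}
h+(s-\beta)J\le sr+O(\zeta W).
\end{equation}

\textbf{Second inequality.} Draw $\sigma,\tau_1,\dots,\tau_j$ independently from $\F'$, and consider $Z''_W(\sigma)$. With probability $jp_e+O(j^2p_e^2)$, exactly one sample differs from $\mu$ at $e$ and it is some $\tau_i$. The contribution is then $-\beta(1-\rho-u_e)$. The other cases with a nonzero contribution have total probability $O(p_e+j^2p_e^2)$. Since $j\zeta=1$, the mean exponent is $-j\beta J+O(W)$. Jensen's inequality and \eqref{eq:Zbound} give $jh-j\beta J\le O(W)$, that is,
\begin{equation}\label{eq:second}
h-\beta J\le O(\zeta W).
\end{equation}

Add $\beta/s$ times \eqref{eq:first} to $1-\beta/s$ times \eqref{eq:second}. The terms in $J$ cancel, leaving $h\le\beta r+O(\zeta W)$. So $\log|\F|\le(\beta+O(\zeta))r\le\epsilon_1r$ when $j$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
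Put $\nu=\epsilon_2-\epsilon_1$. We take $\zeta$ so small that $\epsilon_2(1+2\zeta)<\epsilon$ and $2\epsilon_2\zeta\le\nu\gamma/6$. Implied constants here do not depend on $m$.

The shifted score $\tilde k=k-\zeta\bar\lambda$ changes by at most $1+2\zeta$ between neighbors. Both $\log\Psi$ and $\log(1-\Psi)$ are $\epsilon_2$-Lipschitz, and $\Psi(t)\le e^{-\epsilon_2t}$. Summing Proposition~\ref{prop:pack} over unit intervals of scores gives
\begin{equation}\label{eq:tail}
\sum_{\sigma:\ r\le k(\sigma)<T}q(\sigma)=O\big(e^{\epsilon_2\zeta\bar\lambda-\nu r}\big).
\end{equation}

Fix $A\sim A'$, let $\bar\lambda$ refer to $A$, and let $\sigma_0$ minimize $k(\cdot;A)$. Put $r_0=\gamma(\bar\lambda+m)/6\le T$. By Proposition~\ref{prop:pack}, every other assignment has score at least $r_0$ on $A$, and hence at least $r_0-2$ on $A'$. On either input their total probability is $O(e^{\epsilon_2\zeta\bar\lambda-\nu r_0})$. The same bound applies to $\Psi(\tilde k(\sigma_0))$ if $k(\sigma_0)\ge T$. On the other hand, $1-\Psi(\tilde k(\sigma_0))=\Omega(e^{-\epsilon_2\zeta\bar\lambda})$ because $k\ge0$. So on both inputs
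\[1-\sum_\sigma q(\sigma)=\big(1+O(e^{-\nu\gamma m/6})\big)\big(1-\Psi(\tilde k(\sigma_0))\big).\]
For large $m$ this is positive, so $\M$ is well defined. It also changes by a factor of at most $e^\epsilon$ from $A$ to $A'$, which settles the output $\perp$.

An assignment has $q(\sigma;A)\le e^\epsilon q(\sigma;A')$ unless $k(\sigma;A)<T\le k(\sigma;A')$. In that case $k(\sigma;A)\ge T-2$. By \eqref{eq:tail}, the total probability of these assignments is at most the stated $\delta$. There are none if $T=\infty$.
\end{proof}

\section{Lower Bound}\label{app:lower}

Let $b(i)=\Pr[\mathrm{Binomial}(w,\xi)=i]$. Uniformly in $i$, we have $b(i)=e^{-wI(i/w)+O(\log w)}$.

\begin{proof}[Proof of Lemma~\ref{lem:petals}]
Choose $\rho_1\in(\rho_0,1)$ and $R_2$ with $R_1:=I(\rho_1)<R_2<R$.

\textbf{Many cuts of one size.} The edges kept at rate $R$ are the union of independent samples at rates $R_2$ and $R-R_2$. Let $W_0$ be a large multiple of $\log n$. Suppose the first sample meets every nonempty cut of size at most $W_0$. After contracting it, Lemma~\ref{lem:tuples} with $j=1$ shows that the second sample connects the graph with probability $1-o(1)$. Hence $\sum_{0<|D|\le W_0}e^{-R_2|D|}$ is bounded away from $0$. But $\sum_{W\ge\lambda}e^{-(R_2-R_1)W}\to0$. So for some $W\le W_0$ there is a family $\mathcal D$ of $\lfloor e^{R_1W}\rfloor+1$ cuts of size exactly $W$.

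\textbf{A spread family.} Choose an edge set $F$ that maximizes $e^{R_1|F|}\,|\{D\in\mathcal D:F\subseteq D\}|$. Let $\cP=\{D\setminus F:F\subseteq D\in\mathcal D\}$ and $w=W-|F|$. Comparison with $F=\emptyset$ gives $|\cP|>e^{R_1w}\ge1$. Two members differ by a nonempty cut, so $2w\ge\lambda\to\infty$. By maximality, every edge set $Q$ satisfies
\begin{equation}\label{eq:spread}
|\{P\in\cP:Q\subseteq P\}|\le|\cP|e^{-R_1|Q|}.
\end{equation}
By Lemma~\ref{lem:trace}, for each $P$ there are only $e^{o(w)}$ distinct sets $P\cap P'$ with $P'\in\cP$.

\textbf{Second moment.} Fix a small $\eta>0$ and let $i=\lceil\rho_1w\rceil$. Let $E_P$ be the event that $|N\cap P|=i$ and that $|N\cap Q|\le\rho_1|Q|+\eta w$ for all sets $Q=P\cap P'$. Hoeffding's inequality for sampling without replacement gives $\Pr[E_P]\ge b(i)/2$.

If $E_P$ and $E_{P'}$ both hold and $Q=P\cap P'$, then $P'\setminus P$ contains at least $\rho_1(w-|Q|)-\eta w$ edges of $N$. By the Chernoff bound,
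\[\Pr[E_P\cap E_{P'}]\le b(i)\,e^{-R_1(w-|Q|)+I'(\rho_1)\eta w}.\]
Group the sets $P'$ by $Q$ and use \eqref{eq:spread}. The sum over $P'$ is at most $|\cP|\,b(i)^2e^{O(\eta w)}$. By Cauchy--Schwarz, $Y=\max_P|N\cap P|$ satisfies $\Pr[Y\ge\rho_1w]\ge e^{-O(\eta w)}$.

\textbf{Concentration.} Removing one edge from $N$ lowers $Y$ by at most $1$, and at most $Y$ edges lower it at all. So $Y$ is self-bounding. By \cite[Corollary 3.7 and Theorem 6.12]{BLM}, $\operatorname{Var}Y\le\E Y\le w$ and $\Pr[Y\ge\E Y+t]\le e^{-t^2/(3w)}$ for $0\le t\le w$. The tail bound forces $\E Y\ge(\rho_1-O(\sqrt\eta))w$. For small $\eta$, Chebyshev's inequality gives $Y\ge\rho_0w$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Pass to a subsequence on which the disconnection probability is bounded away from $0$. Two assignments that differ by a minimum cut give input distributions at total variation distance at most $1-\xi^{\lambda}$. So exact recovery fails unless $\lambda\to\infty$. Assume this, choose $\rho_0\in(\rho^*,1)$ with $I(\rho_0)<R$, and take $\cP$ from Lemma~\ref{lem:petals}.

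Let $f(N)$ be the success probability when $\sigma^*$ is uniform and the set of wrong edges is $N$. Fix $N$. As $P$ varies, the sets $N\triangle P$ differ by distinct cuts. They therefore induce the same distribution on inputs, and for each input they call for distinct answers. Hence $\sum_Pf(N\triangle P)\le1$. Put $f_P(i)=\E[f(N)\mid|N\cap P|=i]$. Averaging over $N$ gives $\sum_P\sum_ib(w-i)f_P(i)\le1$, so
\begin{equation}\label{eq:compete}
\sum_Pf_P(i)\le1/b(w-i)\qquad\text{for all }i.
\end{equation}
By Lemma~\ref{lem:petals}, the success probability is at most
\[o(1)+\sum_{i\ge\rho_0w}b(i)\sum_Pf_P(i).\]

Put $x_0=\rho_0$ if $\epsilon\ge\epsilon_c$, and $x_0=1-\rho_\epsilon$ otherwise. In both cases $x_0>1/2$. By \eqref{eq:compete}, a term with $i\ge x_0w$ is at most $b(i)/b(w-i)=e^{-\epsilon_c(2i-w)}=e^{-\Omega(w)}$. This finishes the case $\epsilon\ge\epsilon_c$ without using privacy.

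Otherwise let $\rho_0w\le i<x_0w$ and $i'=\lceil x_0w\rceil$. Flipping $i'-i$ uniformly chosen correct labels in $P$ couples the two conditional distributions of $N$. Group privacy gives $f_P(i)\le e^{\epsilon(i'-i)}(f_P(i')+w\delta)$. With $x=i/w$, the term is at most
\[\exp\big(-w[I(x)-I(\rho_\epsilon)-\epsilon(1-\rho_\epsilon-x)]+O(\log w)\big)+|\cP|\,we^{\epsilon w}\delta.\]
The bracket increases in $x$ and vanishes at $\rho^*<\rho_0$, by \eqref{eq:rate2}. So the first part is $e^{-\Omega(w)}$. The second part is $n^{O(1)}\delta$, which is at most $1/n$ for large $C$. Thus the success probability tends to $0$ along the subsequence.
\end{proof}

\section{Polynomial Algorithms}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}, given Lemma~\ref{lem:list}]
\textbf{Privacy.} Condition on the buckets and the coins. If $J$ is feasible in \eqref{eq:ell} for $A$, then $J$ without the bucket of the changed pair is feasible for $A'$. So $\ell$ changes by at most $1$. Lemma~\ref{lem:priv} gives $\delta\le n^{-c}/2$ when $T$ is a large multiple of $\log n$. The other half of $n^{-c}$ absorbs the rounding of probabilities.

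\textbf{Recovery.} Choose $C$ with $2^M\le n^{C-1}$. For each $J'$ in \eqref{eq:ell}, passing to $A_{J'}$ erases entries independently with probability at most $\eta$. Lemma~\ref{lem:list} and a union bound give $\ell(\sigma^*)=0$ with probability at least $1-1/n$. Conclude as in Theorem~\ref{thm:pure}.

\textbf{Time.} Only assignments with $\ell<2T$ can be output or contribute positively to $k_1$. They all lie in the $2^M$ lists. The value $\dfc(A)$ is $m(n-1)$ minus the largest size of a union of $m$ forests, which matroid union computes.

In $k_2$, only $W<2T/\zeta$ matters. Bipartitions can be listed in order of cut size with polynomial delay \cite{VY}. If we find more than $e^{\beta W+2sT}=n^{O(1)}$ members of $\B_W$, then the terms with $\tau_1=\dots=\tau_j$ give $Z''_W\ge e^{2sT}$, and the minimum equals $2T$. Otherwise we evaluate $Z_W$ directly.
\end{proof}

The rest of the paper proves Lemma~\ref{lem:list}. It does not involve privacy, and its notation is independent of Section~\ref{sec:upper}. We assume that $n$ is large. Every procedure is stopped if it exceeds its polynomial time bound or meets a step it cannot perform.

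\subsection{Reduction to stable instances}

\begin{lemma}\label{lem:stable}
Fix $\gamma\in(0,1/2]$ and $\kappa_0,\Lambda,C>0$, and let $b=\lfloor\kappa_0\log n\rfloor$. Let $G_0$ be a multigraph with at most $n$ vertices, at most $n^2$ edges, and minimum cut at least $b$. Suppose that fixed labels $O_e\in\{\pm1\}$ and an assignment $\sigma$ satisfy
\begin{equation}\label{eq:stable}
\sum_{e\in D}O_e\sigma_e\ge\gamma|D|\qquad\text{for every cut }D.
\end{equation}
Let $F_e$ be independent random variables with $\E F_e=\sigma_e$ and $|F_e|\le\Lambda$. Then a polynomial-time algorithm, given $G_0,O,F$, outputs $\sigma$ with probability at least $1-n^{-C}$.
\end{lemma}

To \emph{merge} $v$ into $u$ with sign $x$, we multiply $O$ and $F$ by $x$ on the edges at $v$, identify $v$ with $u$, and delete loops. If $x=\sigma_u\sigma_v$, the hypotheses of the lemma are preserved.

\begin{proof}[Proof of Lemma~\ref{lem:list}, given Lemma~\ref{lem:stable}]
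Obtain $O$ from the partly erased input by flipping each label independently with probability $\eta$. Put $\theta=1-2\xi$ and $\theta'=1-2\eta$. On an unerased edge,
\[\E[A_e\mid O_e]=\alpha O_e+\alpha'\sigma^*_e,\qquad \alpha=\frac{\theta'(1-\theta^2)}{1-\theta^2\theta'^2},\quad\alpha'=\frac{\theta(1-\theta'^2)}{1-\theta^2\theta'^2}>0.\]
So, given $O$, the variables $F_e=(A_e-\alpha O_e)/\alpha'$ are independent and bounded, with mean $\sigma^*_e$.

Let $X_e=O_e\sigma^*_e$, which is $0$ on erased edges. As $\eta\to0$, we have $\E e^{-\epsilon_cX_e/2}\to e^{-I(1/2)}$. Fix $R<R_1<R_2<I(1/2)$. For small enough $\eta$ and $\gamma$, the Chernoff bound gives
\[\Pr\Big[\sum_{e\in D'}X_e\le2\gamma|D|\Big]\le e^{-R_2|D|}\qquad\text{whenever }D'\subseteq D,\ |D'|\ge(1-\gamma)|D|.\]
By Lemma~\ref{lem:perc} at rate $R_1$, we have $\sum_{|D|\ge W}e^{-R_2|D|}\le e^{-(R_2-R_1)W}$ for all $W\ge1$.

Call a cut $D$ of $G_n$ \emph{weak} if $\sum_{e\in D}X_e<\gamma|D|$. Except with probability $n^{-C-1}$, all weak cuts have size $O(\log n)$. Greedily choose weak cuts, each with at most a $\gamma$ fraction of its edges in the union of the earlier ones. The new part of a chosen cut $D$ has sum at most $2\gamma|D|$, and the new parts are disjoint. A union bound over sequences shows that $i$ choices are possible with probability at most $n^{-(R_2-R_1)\kappa i}$. So, except with probability $n^{-C-1}$, the process stops after $O(1)$ choices.

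The union $\Phi$ of the chosen cuts then has $O(\log n)$ edges, and every weak cut contains at least $\gamma\kappa\log n$ of them. By Lemma~\ref{lem:trace}, cuts of size $O(\log n)$ have bounded VC dimension. The net theorem \cite{HW} says that a family of bounded VC dimension, whose members each contain a constant fraction of the ground set, can be hit by $O(1)$ elements. So $O(1)$ edges meet every weak cut. These edges do not depend on $F$, given $O$.

Merge all their endpoints with the correct signs. No weak cut remains. The graph of unerased edges therefore satisfies \eqref{eq:stable} and has minimum cut at least $\gamma\kappa\log n$. The algorithm tries every vertex set of this constant size and every choice of signs, applies Lemma~\ref{lem:stable} with exponent $C+1$, and lists all the results.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $d$ be the absolute constant multiple of $b$ specified below. If at most $d$ vertices remain, exhaustive search finds $\sigma$, since by \eqref{eq:stable} it uniquely maximizes $\sum_eO_e\sigma_e$. Otherwise we select an edge $e$ \emph{using only the graph and $O$}, determine $\sigma_e$ with failure probability at most $n^{-C-1}$, merge its endpoints, and repeat. As long as the answers are correct, the sequence of graphs does not depend on $F$. So $F$ can be reused, and a union bound over at most $n$ rounds proves the lemma.

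We describe one round. It uses constants $K,q,\vartheta,C_0$, chosen in this order, with $K$ given by Lemma~\ref{lem:local}.

\textbf{Bounding the degrees.} Replace each vertex by a group of nodes, each receiving between $b$ and $2b$ of its edges. Call these edges \emph{original}. On each group place a bounded-degree multigraph in which every set $S$ of at most half the nodes has at least $8|S|$ outgoing edges. An explicit expander \cite{Alon} with repeated edges will do. Repeat each of its edges $b$ times, set $O=F=1$ on them, and let every node inherit the sign of its vertex.

The resulting graph $H$ has $N$ nodes with $d<N\le n^2$, degrees at most $d$, and minimum cut at least $b$. It also satisfies \eqref{eq:stable}. To see this, take a cut and move the minority side of each group across. If $i$ nodes move, the cut had $y\ge8bi$ new edges, and at most $2bi$ original edges change status. So its sum is at least $y+\gamma(|D|-y-2bi)-2bi\ge\gamma|D|$.

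For $S\subseteq U\subseteq V(H)$, let $\partial S$ and $\partial_US$ be the boundaries of $S$ in $H$ and in $H[U]$. Put $\out(S)=|\partial S|-|\partial_US|$. By \eqref{eq:stable}, the vectors $x=\pm\sigma$ satisfy
\begin{equation}\label{eq:adm}
\sum_{e\in\partial_US}O_ex_e+\out(S)\ge\gamma|\partial S|.
\end{equation}

\textbf{Decomposition.} For a piece $U$ with $u\ge2$ nodes, let $L$ be the Laplacian of $H[U]$, and let $P=\mathrm{Id}-L/(2d)$. This matrix is stochastic and positive semidefinite. Put
\[a=10^{-4},\qquad g=d^{-a}/\log^2(2u),\qquad t=\lceil d^{2a}\rceil,\qquad t'=\lceil d^{1.04}\rceil.\]
Starting from $V(H)$, we split pieces in two until each satisfies the following conditions.
\begin{itemize}
\item[(E1)] The spectral gap of $P$ is at least $g$.
\item[(E2)] If $u\ge d^{40}$, then $\|P^t\one_v\|^2\le d^{-30}$ for all $v\in U$.
\item[(E3)] If $u\ge\exp(d^{0.99})$, then $\|P^{t'}\one_v\|^2\le\exp(d^{0.99}/2)/u$ for all $v\in U$.
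\item[(E4)] No set $S$ has $|S|>q$, $|U\setminus S|>q$ and $|\partial_US|\le Kd$.
\end{itemize}

If (E1) fails, Cheeger's inequality gives a set with $|S|\le u/2$ and $|\partial_US|=O(\sqrt g)\,d|S|$. Charge the removed edges to the nodes of $S$. The piece of a node at least halves whenever it is charged, so its total charge is $O(d^{1-a/2}\log d)$.

For (E2) and (E3), suppose that $\|P^i\one_v\|^2\ge1/y$. Then some $f=P^{i_0}\one_v$ with $i_0<i$ has $\|Pf\|^2\ge y^{-1/i}\|f\|^2$. Hence $f^\top(\mathrm{Id}-P)f\le\frac{\log y}i\|f\|^2$. Also $\|f\|_1=1$ and $\|f\|^2\ge1/y$. The vector $(f-\frac1{4y})_+$ has at most $4y$ nonzero entries, at least half the squared norm of $f$, and no larger Laplacian energy. By Cheeger's sweep, one of its level sets has $|S|\le4y$ and $|\partial_US|=O(\sqrt{\log y/i})\,d|S|$. For (E2), a node is charged $o(d)$, and at most once. For (E3), it is charged $O(d^{0.98})$, at most $O(d^{0.01})$ times.

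Condition (E4) can be tested by $n^{O(q)}$ minimum cut computations. If it causes $k$ splits, the total number of removed edges is at most $kKd+o(dN)$.

\textbf{Case 1: $k\ge N/C_0$.} Among all sets that ever occur as pieces, consider the inclusion-minimal ones with more than $q$ nodes. They are disjoint, there are more than $k$ of them, and their boundaries have total size at most $3kKd$. At most $k/3$ have boundary above $9Kd$, and at most $k/3$ have more than $3N/k$ nodes. So one of them, $U$, has $q<|U|\le3C_0$ and $|\partial U|\le9Kd$.

Call $x\in\{\pm1\}^U$ \emph{admissible} if \eqref{eq:adm} holds for all $S\subseteq U$. Suppose that two admissible vectors differ exactly on $S\ne\emptyset$. Adding their inequalities gives $\out(S)\ge\gamma|\partial S|$. Hence
\[|\partial S|\le9Kd/\gamma,\qquad\out(S)\ge\gamma b.\]
Contract the complement of $U$ to one node. Comparing each admissible vector with $\sigma$ gives a cut of size at most $9Kd/\gamma$. Any two of these cuts differ on at least $\gamma b$ of the at most $9Kd$ edges of $\partial U$. If there are $\mathcal N\ge2$ admissible vectors, then $O(\log\mathcal N)$ random edges of $\partial U$ distinguish all these cuts with positive probability. Lemma~\ref{lem:trace} gives $\mathcal N\le2(O(\log\mathcal N))^{O(1)}$. The constants depend only on $K$ and $\gamma$, so $\mathcal N\le\mathcal N_0(K,\gamma)$.

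These cuts cover at most $9\mathcal N_0Kd/\gamma$ edges, while $U$ contains at least $(qb-9Kd)/2$ original edges. For a large constant $q$, some original edge $e$ in $U$ therefore has the same value $x_e$ for all admissible $x$. We find such an edge by exhaustive search, and its value is $\sigma_e$. This case does not use $F$.

\textbf{Case 2: $k<N/C_0$.} At most $2KdN/C_0$ edges were removed. Fix $\vartheta<\gamma b/(3q^2d)$. Call a pair of nodes \emph{thick} if at least $\vartheta d$ edges join them. Call a node \emph{exposed} if at least $\vartheta d$ of its edges were removed. At most $4KN/(C_0\vartheta)$ nodes are exposed. In the graph of thick pairs, a ball of radius $2q$ has at most $\vartheta^{-2q-1}$ nodes.

For large $C_0$, at most $N/10$ of these balls contain an exposed node, and at most $bN/10$ edges were removed. There are at least $bN/2$ original edges, and at most $2b$ at each node. So some original edge $e$ was not removed and has no exposed node in the balls around its endpoints. Let $B$ be the union of these two balls. It is connected, has constant size, and lies in one piece $U$. Let $B^+$ consist of $B$ and its neighbors in $H[U]$.

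\begin{lemma}\label{lem:local}
There is $K=K(\Lambda,\kappa_0,C)$ with the following property. Let $U$ satisfy (E1)--(E4), and let $B\subseteq U$ be connected and of constant size. From $F$ we can compute in polynomial time a vector $x'\in\{\pm1\}^U$ that, with probability at least $1-n^{-C-1}$, differs from one of $\pm\sigma$ on at most $q$ nodes of $B^+$.
\end{lemma}

Say that $x'$ is close to $\sigma$. Search for a vector $x$ on $B^+$ that differs from $x'$ on at most $q$ nodes and satisfies \eqref{eq:adm} for all $S\subseteq B$. One exists, namely $\sigma$. Any solution differs from $\sigma$ on a set $X$ of at most $2q$ nodes.

Suppose that an endpoint of $e$ lies in $X$. Let $S$ be its component in the graph of thick pairs restricted to $X$. Then $S\subseteq B$, at most $q^2\vartheta d$ edges join $S$ to $X\setminus S$, and $\out(S)\le2q\vartheta d$. Adding \eqref{eq:adm} for $x$ and for $\sigma$ gives $\gamma b\le3q^2\vartheta d$, a contradiction. So $x_e=\sigma_e$, which completes the round.\qed

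\subsection{Proof of Lemma~\ref{lem:local}}

All boundaries and components now refer to $H[U]$. Changing signs in the analysis, we assume that $\sigma=\one$ and write $F_e=1+z_e$. The $z_e$ are independent, centered and bounded. Put $\val(x)=\sum_eF_ex_e$.

If $u\le d$, maximize $\val$ by exhaustive search. The cut between the two sign classes of the maximizer has $\sum F_e\le0$. By Hoeffding's inequality it has at most $Kd$ edges, except with probability $2^de^{-\Omega(Kd)}$. For large $K$, (E4) finishes this case. From now on $u>d$.

\textbf{Small sets expand.} Put $s_0=d^{0.9}$, $\omega=d^{-0.06}$ and
\[s_1=2s_0+d^{0.2}\log^2(2u)\big(1+u\exp(-d^{1-20a})\big)\le u/2.\]
We claim that
\begin{equation}\label{eq:gap}
f^\top Lf\ge\omega d\|f\|^2\qquad\text{whenever $f$ has at most $s_1$ nonzero entries.}
\end{equation}
Let $\|f\|=1$. If $u<d^{40}$, then (E1) and $s_1\le u/2$ give $f^\top Lf\ge dg$, which suffices. Otherwise we use
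\[(f^\top Pf)^{2i}\le\|P^if\|^2\le s_1\max_v\|P^i\one_v\|^2.\]
If $s_1\le d^5$, then (E2) gives $1-f^\top Pf=\Omega(1/t)$. If $s_1>d^5$, then $u\ge\exp(d^{0.99})$ and $s_1\le u\exp(-d^{0.99})$, so (E3) gives $1-f^\top Pf=\Omega(d^{-0.05})$. This proves \eqref{eq:gap}.

\textbf{Noise on sets.} Let $Z$ be the symmetric matrix whose entry $vw$ is the sum of $z_e$ over the edges joining $v$ and $w$. For $S\subseteq U$ put
\[\Delta(S)=\max_{f,f'\in[-1,1]^S}f^\top Zf'+\sum_{v\in S}|(Z\one)_v|.\]
This function is monotone. It is also superadditive on disjoint sets, since we can negate $f$ and $f'$ together on one set to make the cross terms nonnegative. Hoeffding's inequality gives
\[\Pr[\Delta(S)\ge yd|S|]\le8^{|S|}e^{-\Omega(y^2d|S|)}.\]
At most $(ed)^i$ connected sets of size $i$ contain a given node, and there are at most $(eu/i)^i$ sets of size $i$ in all. So the following hold with probability $1-n^{-C-3}$.
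\begin{itemize}
\item[(N1)] Every connected $S$ with $|S|\ge s_0$ has $\Delta(S)\le d^{0.6}|S|$.
\item[(N2)] Every $S$ with $\Delta(S)\ge d^{1-5a}|S|$ has $|S|\le u\exp(-d^{1-20a})+d^{20a}$.
\end{itemize}

Let $X$ be a largest set with $\Delta(X)\ge d^{1-5a}|X|$. By superadditivity, every $S\subseteq U\setminus X$ has $\Delta(S)\le d^{1-5a}|S|$. For disjoint $S,S'\subseteq U\setminus X$ it follows that
\[|\one_S^\top Z\one_{S'}|\le\min\big\{d^{1-5a}(|S|+|S'|),\ O(d)\min(|S|,|S'|)\big\}=O(d^{1-5a/2})\sqrt{|S||S'|}.\]
By \cite[Lemma 3.3]{BL}, a symmetric matrix with zero diagonal, absolute row sums $O(d)$, and a bound $\alpha\sqrt{|S||S'|}$ of this form has norm $O(\alpha(1+\log(d/\alpha)))$. Orient each edge $e=vw$, and put $b_e=\one_v-\one_w$ and $L_z=\sum_ez_eb_eb_e^\top=\operatorname{diag}(Z\one)-Z$. The bound on $\Delta$ for single nodes controls the diagonal. So the submatrix on $U\setminus X$ satisfies
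\begin{equation}\label{eq:high}
\|L_z[U\setminus X]\|=O(d^{1-5a/2}\log d)=o(d/t).
\end{equation}

\textbf{Noise on smooth vectors.} Put $y_e=L^{-1/2}P^tb_e$, with the inverse taken on $\one^\perp$. Then $\sum_ey_ey_e^\top\preceq\mathrm{Id}$. Also $\|y_e\|^2\le\|P^tb_e\|^2/(2dg)\le d^{-20}$. The last step uses (E2) if $u\ge d^{40}$, and $\|P^tb_e\|^2\le2e^{-2gt}$ otherwise. With probability $1-n^{-C-3}$,
\begin{equation}\label{eq:low}
\Big\|\sum_ez_ey_ey_e^\top\Big\|\le\frac1{10},\qquad\Big\|\sum_ez_eb_ey_e^\top\Big\|=O(1).
\end{equation}
The first bound is the matrix Bernstein inequality \cite[Theorem 1.4]{Tro}, with term norms and variance $O(d^{-20})$. For the second, split $b_e$ into its two endpoints. Each of the two resulting matrices has independent rows $r_v$, with $\|r_v\|^2=O(d^{-18})$ and $\sum_v\E r_vr_v^\top\preceq O(1)\,\mathrm{Id}$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} gives $\|\sum_vr_vr_v^\top\|=O(1)$, except with probability $ue^{-\Omega(d^{18})}$.

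\textbf{Stage 1: an SDP estimate.} Find unit vectors $(V_v)$ that maximize $\sum_{e=vw}F_e\langle V_v,V_w\rangle$ up to additive error $1$. Let $V$ have these rows, and put $\cE=\tr(V^\top LV)$. Comparison with equal vectors gives $\cE\le|\tr(V^\top L_zV)|+2$.

Write $V=P^tV+V'$. The rows of $V'$ have norm at most $2$, and $\|V'\|_F^2\le t\cE/(2d)$. Also $b_e^\top P^tV=y_e^\top L^{1/2}V$. Expand $\tr(V^\top L_zV)$ along this decomposition. By \eqref{eq:low}, the term with $P^tV$ on both sides is at most $\cE/10$ in absolute value, and the cross terms are $O(\sqrt{t/d})\,\cE$. By \eqref{eq:high}, the remaining term is $o(\cE)+O(d|X|)$. So $\cE=O(d(|X|+1))$. If $\bar V$ is the mean row, (E1) gives
\[\Gamma:=\sum_v\|V_v-\bar V\|^2=O((|X|+1)/g).\]

Choose $w$ to minimize $\sum_v(1-\langle V_v,V_w\rangle^2)$. The average of this sum over $w$ is at most $2\Gamma$. So all but $O(\Gamma)$ nodes have $|\langle V_v,V_w\rangle|\ge1/2$. At most $4\Gamma$ of those have a sign different from that of $\langle\bar V,V_w\rangle$. Hence, after a global sign change in the analysis, $x^0_v=\operatorname{sign}\langle V_v,V_w\rangle$ is wrong on $i_0=O(\Gamma)$ nodes.

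\textbf{Stage 2: making the errors locally sparse.} Let $M=\lceil6/\omega\rceil$. For $h\in[-1,1]^U$ put
\[Q(h)=2\sum_{e=vw}F_eh_vh_w-\sum_v(\deg_U(v)-\omega d)h_v^2.\]
Start at $h=x^0$. While some change of one coordinate by $\pm1/M$ stays in the cube and raises $Q$ by at least $d/M^2$, make it. Since $|Q|=O(du)$, this takes polynomial time. In terms of the error $f=\one-h\in[0,2]^U$,
\begin{equation}\label{eq:Q}
Q(h)-Q(\one)=-f^\top Lf-\omega d\sum_vf_v(2-f_v)+f^\top Zf-2f^\top Z\one.
\end{equation}

Let $\cK$ be a component of the set of nodes where $f$ is ever nonzero. The expression \eqref{eq:Q} is additive over these components. The part belonging to $\cK$ starts at $-O(di_0)$ or above, and it never exceeds $4\Delta(\cK)$. Every node of $\cK$ was wrong initially or was changed, so
\[|\cK|\le O(M^2i_0)+4M^2\Delta(\cK)/d.\]
By (N1), either $|\cK|<s_0$ or $|\cK|=O(M^2i_0)$. By (N2), $|\cK|\le s_1$ in both cases. So \eqref{eq:gap} applies to each component of the support of the final $f$.

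At the end, lowering a positive coordinate $f_v$ by $1/M$ gains less than $d/M^2$. This gives
\[(Lf)_v+\omega d(1-f_v)\le(Zf)_v-(Z\one)_v+d/M.\]
Let $S$ be any union of components of the support, and let $f_S$ be the restriction of $f$ to $S$. Multiply by $1+f_v$ and sum over $v\in S$:
\[f_S^\top Lf_S+\one_S^\top Lf_S+\omega d(|S|-\|f_S\|^2)\le6\Delta(S)+3d|S|/M.\]
Since $\one_S^\top Lf_S\ge0$, inequality \eqref{eq:gap} gives $|S|\le12\Delta(S)/(\omega d)$.

For any connected set $\cK$, let $S(\cK)$ be the union of the components of the support that meet $\cK$ or are adjacent to it. Applying (N1) to the connected set $\cK\cup S(\cK)$ shows that
\begin{equation}\label{eq:sparse}
|\cK\cup S(\cK)|<s_0\qquad\text{or}\qquad|S(\cK)|\le d^{-0.3}|\cK|.
\end{equation}
Let $x=\operatorname{sign}(h)$. It is correct outside the support of $f$.

\textbf{Stage 3: correction near $B$.} Maximize $\val(x')-d^{0.8}|\cK|$ over connected sets $\cK\supseteq B$ with $|\cK|\le2s_0$ and sign vectors $x'$ that equal $x$ outside $\cK$. There are $d^{O(s_0)}=n^{o(1)}$ choices.

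Suppose that $|\cK|\ge s_0$. Flipping a set $Y\subseteq\cK$ changes $\val$ by
\[-2\sum_{e\in\partial Y}F_ex_e\le2\Big|\sum_{e\in\partial Y}z_e\Big|+O(d|S(\cK)|)\le2\Delta(\cK)+O(d|S(\cK)|)=O(d^{0.7}|\cK|).\]
Such a choice is worse than $(B,x)$. So the optimal $\cK$ has fewer than $s_0$ nodes, and \eqref{eq:sparse} gives $|\cK\cup S(\cK)|\le2s_0$.

Let $S^*$ be the union of those components of the error set of $x'$ that meet $B^+$. Then $S^*\subseteq\cK\cup S(\cK)$, and $B\cup S^*$ is connected. Correcting $S^*$ and adding it to $\cK$ is therefore a feasible choice. By optimality and \eqref{eq:gap},
\[2\sum_{e\in\partial S^*}F_e\le d^{0.8}|S^*|\le|\partial S^*|.\]

There are $d^{O(i+|B|)}$ sets $S$ of size $i\le2s_0$ with $B\cup S$ connected. Each has $|\partial S|\ge d^{0.94}i$, by \eqref{eq:gap}. If also $|\partial S|>Kd$, then Hoeffding's inequality gives
\[\Pr\Big[2\sum_{e\in\partial S}F_e\le|\partial S|\Big]\le e^{-\Omega(Kd+d^{0.94}i)}.\]
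The union bound totals $d^{O(|B|)}e^{-\Omega(Kd)}$. This is at most $n^{-C-3}$ for large $n$, once $K$ is large in terms of $\Lambda,\kappa_0,C$ alone. Outside these events $|\partial S^*|\le Kd$. Since $|S^*|\le u/2$, condition (E4) gives $|S^*|\le q$. All errors of $x'$ in $B^+$ lie in $S^*$, which proves the lemma.\qed

\end{document}
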